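# The basins of attraction of multi-term Hebbian plasticity are PSPACE-hard to determine

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear Hebbian plasticity lets a neuron learn eigenvectors of its higher-order input correlations. For a one-term rule that is linear in the input, and an orthogonally decomposable correlation tensor, Ocker and Buice found the basins of attraction in closed form. They left open the basins for rules with several terms. We show that determining these is PSPACE-hard, even when every correlation tensor is diagonal. For one fixed odd polynomial rule, we convert any quantified Boolean formula into a finite input distribution in polynomial time. From uniformly random initial weights, the averaged dynamics converge with high probability to one eigenvector, up to sign, if the formula is true, and to another if it is false. Approximating the relative volume of a basin within any fixed error below 1/2 is therefore PSPACE-hard. A fixed quintic rule with positive coefficients, which meets all the hypotheses of their multi-term theorem, does the same for initial weights in the negative orthant. These are worst-case results for inputs specified with polynomially many bits.

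## 1 Introduction

A Hebbian synapse grows when its input helps to drive the neuron [1]. If the total synaptic strength is held fixed, synapses compete, and a theory of learning should predict the winner. For the linear rule the prediction is classical: the weights approach the leading principal component of the inputs [2, 3].

Ocker and Buice studied rules that are nonlinear in the neuron's output [4]. Suppose the update is the input times an odd power $a>1$ of the output. Suppose also that the input correlation of order $a+1$ is orthogonally decomposable (odeco), with components $U_k$ and eigenvalues $\lambda_k>0$. They proved that the weights $J$ converge, up to sign, to the component that maximizes $\lambda_k^{1/(a-1)}|U_k^TJ(0)|$. The outcome is thus easy to compute, and basin volumes are easy to estimate by sampling.

A general plasticity rule contains several powers of the output. For such rules they assumed that all the correlation tensors share one orthogonal decomposition. They studied the stability of the shared eigenvectors but did not obtain their basins. One might expect only a more complicated formula, since the dynamics remain a gradient flow and the components interact only through normalization.

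Here we prove that no efficiently computable description of these basins exists unless P = PSPACE. Normalization alone is enough coupling for the synapses of one neuron to evaluate a quantified Boolean formula. The rule is fixed, and only the input distribution depends on the formula. The initial weights need no tuning, so the lower bound also applies to basin volumes.

## 2 Results

Consider a linear neuron $n=J^Tx$ with $K$ synapses and the learning rule $f_i=\phi(n)x_i$, where $\phi(n)=\sum_m A_mn^{a_m}$. With synaptic scaling and slow learning, the averaged weights obey

$$\dot J=\langle\phi(n)\,x\rangle-J\,\langle n\,\phi(n)\rangle,\qquad \|J\|=1. \tag{1}$$

This is the multi-term model of [4], with input exponents one and weight exponents zero. It depends on the inputs through the tensors $A_m\langle x^{\otimes(a_m+1)}\rangle$. It is gradient ascent on the sphere for the expectation of an antiderivative of $\phi$.

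### 2.1 Two rules with diagonal input correlations

Call an input distribution *axial* if it has finitely many values, each a positive rational multiple of a coordinate vector $e_j$, and rational probabilities. All numbers are written in binary. Every correlation tensor of an axial distribution is diagonal, so these tensors are mutually odeco with eigenvectors $e_j$. Eq. 1 becomes

$$\dot J_j=J_j\big(h_j-L\big),\qquad L=\sum_iJ_i^2h_i, \tag{2}$$

where the growth rate $h_j=\langle\phi(n)x_j\rangle/J_j$ is a polynomial in $J_j$ alone. No weight changes sign.

We use two rules:

$$\begin{aligned}\phi_1(n)&=24n-96n^3+72n^5-16n^7+n^9,\\ \phi_2(n)&=24n+96n^2+72n^3+16n^4+n^5.\end{aligned}\tag{3}$$

For $\phi_1$, let $\Omega$ be the whole unit sphere. For $\phi_2$, let $\Omega$ be its intersection with the negative orthant.

### 2.2 Hardness of the basins of attraction

Deciding the truth of a quantified Boolean formula $\Psi$ in prenex 3-CNF form is PSPACE-complete [5]. We write $|\Psi|$ for the length of the formula.

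**Theorem 1.** *Fix $\phi=\phi_1$ or $\phi=\phi_2$. Given $\Psi$, one can compute in polynomial time a dimension $K$, an axial input distribution, and two coordinate vectors $e_{\rm true}$, $e_{\rm false}$ such that:*

1. *Both $-e_{\rm true}$ and $-e_{\rm false}$ are linearly stable equilibria of eq. 1. For $\phi_1$, so are $e_{\rm true}$ and $e_{\rm false}$.*
2. *If $J(0)$ is uniform on $\Omega$, then with probability at least $1-2^{-|\Psi|}$ the weights converge to $\pm e_{\rm true}$ if $\Psi$ is true and to $\pm e_{\rm false}$ if $\Psi$ is false. The sign is that of the corresponding initial weight.*
3. *The same convergence holds from the rational point $J(0)=-K^{-1/2}(1,\dots,1)$.*

**Remark.** For $\phi_2$, all diagonal entries of all five tensors are positive. These instances therefore satisfy every hypothesis of theorem 2 in [4]. The rule $\phi_1$ has coefficients of both signs, which the general model of [4] allows.

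The proof is in appendix A.2. Two consequences are immediate.

**Corollary 1.1.** *For either rule, it is PSPACE-hard to decide which of two stable eigenvectors attracts a given rational initial state. This holds for axial inputs, under the promise that one of the two does.*

**Corollary 1.2.** *For either rule and axial inputs, it is PSPACE-hard to approximate the fraction of $\Omega$ attracted to a given pair $\pm e_k$ within any fixed additive error below $1/2$.*

For one-term rules, the dominant eigenvector has the largest basin [4]. For $\phi_1$, theorem 1 shows that no notion of dominance computable in polynomial time has this property, unless P = PSPACE. The construction also gives an unconditional bound on transients.

**Corollary 1.3.** *For either rule and every $m\ge1$, there is an axial distribution on $O(m^4)$ synapses with the following property. If $J(0)$ is uniform on $\Omega$, then with probability at least $1-2^{-m}$ some weight reverses direction at least $2^m$ times.*

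### 2.3 Computation through synaptic scaling

We prove theorem 1 by making the weights follow a discrete process, which we call a *score machine*. It has registers $1,\dots,N-2$ and outputs $N-1,N$. Each index $j$ carries a mass $w_j>0$ and coefficients $\alpha_j,\beta_j$. The state is a set $F$ of registers, initially empty. Define

$$\sigma=\Big(1-\sum_{j\in F}w_j\Big)^{-1},\qquad c_j=\alpha_j+\beta_j\sigma. \tag{4}$$

The winner is the index $k\notin F$ with the highest score $c_k$. If $k$ is an output, the machine halts. Otherwise its next state is $\{k\}\cup\{j\in F:j>k\}$.

Each register is one synapse. In a magnified coordinate $u$ around an operating point, its growth rate is approximately a constant plus $u^2(1-u/D_j)$, where $D_1\ll D_2\ll\cdots$. It belongs to $F$ when $u$ is near $D_j$.

A reservoir of other synapses decays slowly, and normalization transfers their strength to the machine. The registers in $F$ are too stiff to absorb it. The remaining machine synapses and one reference synapse therefore rise together at speed $\sigma$. Through this speed, each of them senses a subset sum of the whole memory.

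The group loses stability at $u=0$, and the synapse with the highest score leaves first. If it is register $k$, its jump to $D_k$ compresses all the others. This resets the smaller registers and leaves the larger ones unchanged. If it is an output, it takes over the neuron.

## 3 Discussion

The basin formula for one-term rules has no efficiently computable extension to all polynomial rules, unless P = PSPACE. This is so even with shared eigenvectors and a fixed rule. In our instances the relevant attractors are known in advance, and the only difficulty is to tell which one learning selects.

### 3.1 Precision and other limitations

The input probabilities span an exponentially wide range, and the computation uses exponentially small changes in the weights. We make no claim about typical inputs or about online learning at a fixed learning rate. For $\phi_2$ the set $\Omega$ is a single orthant, so we do not settle the volume problem on the whole sphere for rules with positive coefficients. We also leave open whether lower degrees suffice, and whether the general prediction problem belongs to PSPACE.

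### 3.2 Related work

For a single odeco tensor, convergence of power iteration [6], its selection probabilities [7] and the topology of the gradient flow [8] are well understood. Belkin, Rademacher and Voss extended the convergence theory to functions $\sum_ig_i(U_i^TJ)$ for which $|g_i(\sqrt{\,\cdot\,})|$ is strictly convex [9]. Our objectives have this separable form but lack the convexity.

Hardness results usually rely on programmable interactions. NP-hardness is known for eigenvalue problems of general tensors [10], stability questions for polynomial flows [11], and replicator dynamics with a general fitness matrix [12]. PSPACE-hardness is known for limit cycles of vector fields given by circuits [13] and for online gradient descent on a chosen sequence of examples [14]. Hirota studies noncomputable basin probabilities for replicator dynamics in games [15].

The closest precedent we know is due to Šíma and Orponen [16]. They simulate polynomial-space computation in continuous-time symmetric Hopfield networks, using designed pairwise connections and a prescribed initial state. Theorem 1 needs only a separable polynomial of fixed degree, one norm constraint and a random start. We know of no earlier hardness result for the limits of such flows.

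Several of our ingredients are borrowed. Counters with geometrically graded energies appear in [16]. The passage from quantified formulas to quantified subset sums is standard [17]. Bistable elements that share one constraint are a familiar model of hysteresis [18, 19]. Measuring the weights against a reference coordinate follows [3, 4]. The main new step is to read the memory through the speed at which the synapses cross a fold.

## A Appendix

### A.1 Notation

Constants in $O(\cdot)$ are absolute. The parameter $G$ below exceeds a sufficiently large absolute constant $G_0$. To show that inequalities are *preserved*, we check that at a first time of equality the derivative points strictly inward. For maxima and absolute values we use one-sided derivatives.

### A.2 Proofs

Lemma 1 turns the formula into a score machine. Lemmas 2 and 3 simulate the machine by a system of cubic equations. Lemma 4 supplies the inputs. We then embed the cubic system in eq. 2 and control the flow before and after the computation.

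**Lemma 1.** *From $\Psi$ one can compute in polynomial time a rational $\gamma>0$ and a score machine with $N\ge|\Psi|$ and rational parameters satisfying*

$$\sum_{j=1}^Nw_j=\tfrac1{200},\qquad w_j\ge\tfrac1{200N^2},\qquad|\alpha_j-1|\le\tfrac1{10},\qquad|\beta_j|\le\tfrac1{10}.$$

*In every state, the winner's score exceeds that of every other index outside $F$ by at least $\gamma$. The machine halts at $N-1$ if $\Psi$ is true and at $N$ otherwise.*

*Proof.* For clause $i$, add two innermost existential bits. Let $E_i$ be their sum, plus the number of true literals in the clause, minus 3. The new bits can make $E_i$ zero exactly when the clause holds. Since $|E_i|\le3$, the sum $\sum_i10^iE_i$ vanishes only if every $E_i$ does. So $\Psi$ is equivalent to a quantified integer equation $\sum_{i=1}^ma_ib_i=T_0$ in bits $b_i$. By complementing bits and adding dummy bits, we may assume $a_i\ge0$ and $m\ge|\Psi|$.

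Let $W=1+|T_0|+\sum_ia_i$. Add $W$ to each $a_i$, introduce $m$ innermost existential bits with coefficient $W$, and use the target $T=T_0+mW$. The new equation holds exactly when the old one holds and $m$ of the $2m$ bits equal one. The truth value is therefore unchanged.

Number these bits $2,\dots,2m+1$ from innermost to outermost, and put $N=2m+3$. Set $a_1=(m+1)W>T$ and $a_{N-1}=a_N=W$. All coefficients lie in $[W,NW]$, so the masses $w_j=a_j/(200\sum_ia_i)$ satisfy the stated bounds.

With $S=\sum_{j\in F}a_j$, define

$$\pi_j=\begin{cases}2(T-S)-1,&j=1,\\ -j/(2N),&j\text{ universal or }j=N-1,\\ 2(S-T)-1-j/(2N),&j\text{ existential or }j=N.\end{cases}$$

Among the indices outside $F$, the largest $\pi_j$ leads by at least $1/(2N)$. There are three cases.

- If $S=T$, the winner is the lowest universal bit outside $F$, or $N-1$ if there is none.
- If $S>T$, the winner is the lowest existential bit outside $F$, or $N$ if there is none.
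- If $S<T$, then $1\notin F$ and register 1 wins. The next state has $S>T$.

Read $F\setminus\{1\}$ as the set of bits equal to one. A satisfying assignment advances the innermost universal bit that is still zero. A failing assignment advances the innermost such existential bit. In both cases all lower registers are cleared. This is depth-first evaluation of the quantified equation: a universal bit equals one only after its zero branch has proved true, and an existential bit only after its zero branch has proved false. The assignment increases as a binary number, so the process halts, with the correct output.

Finally, $S$ is affine in $1/\sigma$, so $\sigma\pi_j$ is affine in $\sigma$. Let $\Lambda$ be ten times the largest absolute coefficient of these affine functions. Take $c_j=1+\sigma\pi_j/\Lambda$ and $\gamma=1/(2N\Lambda)$. ∎

We now fix

$$K=10^4N^4,\qquad G=\big\lceil\max(G_0,\,4/\gamma,\,4^NK)\big\rceil,\qquad\delta=G^{-8},\qquad Q=G^{20N}.$$

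Then $w_j\ge1/G$, all scores lie in $[1/2,2]$, and the winner leads by at least $4/G$. Add a reference index 0 with $w_0=199/200$ and $\alpha_0=\beta_0=0$. Let $D_j=G^{20j}$ for registers, and $D_j=\infty$ for the reference and the outputs. Define

$$P_j(u)=(1+2\delta\beta_j)\,u^2(1-u/D_j)+\delta\alpha_j .$$

For $C^1$ functions $u_0(s),\dots,u_N(s)$, write $z=u_0$ and $d_j=u_j-z$. We study the system

$$d_j'=P_j(u_j)-z^2+\eta_j,\qquad z=s-\sum_{j=1}^Nw_jd_j+\eta_0,\qquad|\eta_j(s)|\le G^{-20}. \tag{5}$$

**Lemma 2.** *Let $\kappa\in\{1.2,1.5\}$. Suppose eq. 5 holds on an interval where a $C^1$ function $\zeta$ satisfies $\zeta\ge G/4$, $\zeta'\ge-1$ and $0.9\zeta\le-z\le1.1\zeta$. Then each of the inequalities*

$$d_j\ge-\kappa\zeta,\qquad d_j\le\kappa\zeta,\qquad d_j\le D_j+\kappa\zeta,\qquad d_j\ge D_j-\kappa\zeta$$

*is separately preserved. The last two concern registers, and the last is asserted only while $\zeta\le D_j/10$.*

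*Proof.* Each boundary moves inward at speed at most 1.5. We check the four boundaries in order.

1. Here $u_j\le-2.1\zeta$, so $d_j'\ge3\zeta^2$.
2. Here $0<u_j\le0.6\zeta$, so $d_j'\le-0.4\zeta^2$.
3. Here $u_j>D_j$, so $P_j\le1$ and $d_j'\le-0.8\zeta^2$.
4. Here $2.1\zeta\le D_j-u_j\le0.26D_j$, so $P_j\ge D_j\zeta\ge10\zeta^2$ and $d_j'\ge8\zeta^2$. ∎

**Lemma 3.** *Let $u_0,\dots,u_N$ be defined for $s\ge s_0=-G^{10}$, with $|d_j(s_0)|\le1.5G^{10}$. Suppose eq. 5 holds at $s_0$ and for as long as $s\le Q$ and $\max_j|u_j|\le3Q$. Let $k$ be the output at which the machine halts. Then $u_k$ reaches $Q/2$, and until it does, $u_j<w_kQ$ for all $j\ne k$.*

*Proof.* For a machine state $F$, define

$$\tau=s-\sum_{j\in F}w_jD_j,\qquad\bar d_j=\begin{cases}d_j-D_j,&j\in F,\\ d_j,&j\notin F.\end{cases}$$

Then $z=\tau-\sum_jw_j\bar d_j+\eta_0$. Sums and maxima in this proof run over $1,\dots,N$. Call the system *ready for $F$* if

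$$\tau\le-G,\qquad|\tau|\le D_j/10\ \ (j\in F),\qquad|\bar d_j|\le1.5|\tau|\ \ (\text{all }j).$$

At $s_0$ it is ready for the empty set. We follow one step of the machine from a ready state, writing $k$ for the winner of that step.

*Step 1: approach.* The bounds on $\bar d_j$ give $|z-\tau|\le0.01|\tau|$. Lemma 2, with $\zeta=|\tau|$ and $\kappa=1.5$, preserves those bounds. By continuity they hold until $\tau=-G/4$.

*Step 2: equations near the fold.* Put

$$\xi_j=\begin{cases}d_j+\delta\beta_j\sigma\tau,&j\notin F,\\ \bar d_j+\sigma\tau,&j\in F,\end{cases}\qquad\Xi=\max_j|\xi_j|.$$

Suppose $|\tau|\le G$ and $\Xi\le2G^5$. The definition of $\sigma$ gives

$$z=\sigma\tau-\sum_iw_i\xi_i+O(\delta G). \tag{6}$$

For $j\notin F$, substitution in eq. 5 gives

$$\xi_j'=\xi_j(2z+\xi_j)+\delta c_j+2\delta\beta_j\big[u_j^2-\sigma\tau(z+\xi_j)\big]+O\big(\delta^2G^2+G^{-20}(G+\Xi)^3\big).$$

Both $u_j$ and $z+\xi_j$ equal $\sigma\tau+O(\Xi+\delta G)$, so the bracket is $O((G+\Xi)(\Xi+\delta G))$. Since $\delta G\Xi\le G^{-3}(\delta+\Xi^2)$, we obtain

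$$\xi_j'=\xi_j(2z+\xi_j)+\delta c_j+O(G^{-3})(\delta+\Xi^2),\qquad j\notin F. \tag{7}$$

For $j\in F$ we have $u_j-D_j=\xi_j+z-\sigma\tau$. Let $\Gamma_j=(1+2\delta\beta_j)u_j^2/D_j\ge G^{20}/2$. Since $z^2=O(G^{10})$,

$$\xi_j'=-\Gamma_j\Big(\xi_j-\sum_iw_i\xi_i+O(G^{-7})\Big),\qquad j\in F. \tag{8}$$

*Step 3: reading the scores.* For $-G\le\tau\le-G/4$, step 1 gives $\Xi\le3G$, and $2z+\xi_j\le-G/20$ for $j\notin F$. Applying eq. 7 or 8 to an index that attains $\Xi$ shows that $\Xi'\le-\Xi$ whenever $\Xi\ge G^{-6}$. Hence $\Xi\le G^{-6}$ for $-G/2\le\tau\le-G/4$. On this interval, for $j\notin F$,

$$\xi_j'=2z\,\xi_j+\delta\big(c_j+O(G^{-3})\big),\qquad-2G\le2z\le-G/3.$$

These equations share one integrating factor, which shrinks the initial values by at least $e^{-G^2/12}$. At $\tau=-G/4$ it follows that

$$\xi_j=\delta I\big(c_j+O(G^{-3})\big),\qquad I=\int_{-G/2}^{-G/4}\exp\Big(\int_\tau^{-G/4}2z\Big)\,d\tau\ge\frac1{3G}.$$

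By the score gap, at this time

$$\begin{gathered}\xi_k>0,\qquad-\frac1G<\frac{\xi_j}{\xi_k}<1-\frac1G\quad(j\notin F,\ j\ne k),\\ |\xi_j|<B:=1.1\sum_{i\notin F}w_i|\xi_i|+2G^{-6}\quad(j\in F).\end{gathered}\tag{9}$$

*Step 4: the winner separates.* We show that eq. 9 is preserved while $\tau\le G$ and $\xi_k\le G^5$. It implies $\Xi\le\xi_k+2G^{-6}$, so the error in eq. 7 is $O(G^{-3})(\delta+\xi_k^2)$. In particular, $\xi_k'>0$ at $\xi_k=0$. For $j\notin F$ and $\theta=\xi_j/\xi_k$,

$$\xi_k\theta'=\theta(\theta-1)\xi_k^2+\delta(c_j-\theta c_k)+O(G^{-3})(\delta+\xi_k^2). \tag{10}$$

For $j\ne k$, the first two terms sum to at least $(\delta+\xi_k^2)/G$ at $\theta=-1/G$. They sum to at most $-(\delta+\xi_k^2)/(2G)$ at $\theta=1-1/G$. So neither boundary can be reached.

If $|\xi_j|=B$ for some $j\in F$, then $|\sum_iw_i\xi_i|\le0.92B$, and eq. 8 gives $|\xi_j|'\le-G^{18}B$. On the other hand $|B'|=O(G^5\xi_k+\delta)=O(G^6B)$, because $B\ge\xi_k/G$. This proves that eq. 9 is preserved.

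For $\tau\ge1$, eqs. 6 and 7 give $\xi_k'\ge\xi_k+\delta/3$. So $\xi_k$ reaches $G^5$ no later than $\tau=O(\log G)<G$.

While $G^2\le\xi_k\le G^5$, the same equations give $0.98\xi_k^2\le\xi_k'\le1.02\xi_k^2$. If $j\ne k$ and $\theta\ge1/G$, eq. 10 then yields

$$\Big(\log\frac\theta{1-\theta}\Big)'\le-0.9\,(\log\xi_k)'.$$

The right side integrates to $-2.7\log G$. The logarithm on the left ranges over an interval shorter than $2\log G$. Thus $\theta$ falls to $1/G$ and cannot rise above it again.

Set $\zeta=w_kd_k$. When $\xi_k=G^5$, we have $\zeta\ge w_kG^5-1\ge G^4-1$. For $j\notin F$ with $j\neq k$, we have $|d_j|\le G^4+1$. For $j\in F$, we have $|\bar d_j|\le1.1(w_kG^5+G^4/200)+3G$. Hence $|\bar d_j|\le1.2\zeta$ for every $j\ne k$.

*Step 5: the jump.* Continue until $d_k=\min(D_k,Q)$. We claim that $0.9\zeta\le-z\le1.1\zeta$ throughout. This holds strictly at the start. While it holds, $u_k\ge0.99d_k$ and $1-u_k/D_k\ge0.9w_k$, so

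$$d_k'\ge w_kd_k^2/2.$$

Thus $\zeta$ increases, and the phase lasts less than one unit of time. Lemma 2 applies with $\kappa=1.2$. It preserves $|\bar d_j|\le1.2\zeta$ for $j\ne k$, except for those $j\in F$ with $D_j<10\zeta$. For these it still gives $-1.2\zeta\le d_j\le D_j+1.2\zeta$. In all cases $|\bar d_j|\le12\zeta$, so

$$|z+\zeta|\le G+2+12\zeta/200<0.07\zeta .$$

The claim follows by continuity.

Suppose $k$ is a register. At the end of the jump, $d_k=D_k$ and $\zeta=w_kD_k$. Every $j<k$ has $D_j\le G^{-19}\zeta$, and hence $|d_j|\le1.3\zeta$. Every $j>k$ still has $|\bar d_j|\le1.2\zeta$. For the next machine state, the value of $\tau$ is $-\zeta(1+O(G^{-17}))$. The system is therefore ready for that state.

Suppose instead that $k$ is an output. The jump ends with $u_k\ge0.99Q$. During it, every other index has $u_j\le D_{N-2}+0.3\zeta<w_kQ$. Before it, all $|u_j|$ were at most $3D_{N-2}=3G^{-40}Q$.

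These estimates keep $|u_j|\le2Q$ and $s\le D_{N-2}$, so eq. 5 applies throughout. Induction on the steps of the machine completes the proof. ∎

We next construct the inputs. Given a scale $r>0$, associate with a weight $v$ the variable

$$y=v^2/r^2\ \text{ and }\ \rho=1\ \text{ for }\phi_1,\qquad y=-v/r\ \text{ and }\ \rho=2\ \text{ for }\phi_2.$$

In both cases $v^2=r^2y^\rho$, and $y\ge0$ on $\Omega$.

**Lemma 4.** *There is an absolute $\epsilon_0>0$ with the following property. Let $r,C>0$ be rational, and let $q$ be a rational quartic whose coefficients are within $\epsilon_0$ of those of $(1-y)^4$. Then one can compute in polynomial time a finitely supported positive measure $\omega$ on $(0,\infty)$, with rational atoms and masses, such that*

$$\int x\,\phi(xv)\,d\omega(x)=C\,v\,q(y).$$

*Proof.* Consider the convex cone generated by the vectors $(1,b,\dots,b^4)$, where $b$ ranges over squares of positive rationals. The vector $(0!,\dots,4!)$ is interior to this cone. Otherwise, separation would give a nonzero polynomial that is nonnegative on $[0,\infty)$ and has nonpositive integral against $e^{-b}$. Hence a fixed finite set of values $b_i$ generates a neighborhood of that vector.

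Write $q(y)=\sum_k\binom4k(-y)^kq_k$, so that each $q_k$ is close to one. A linear program of fixed size finds rational $\omega_i\ge0$ with $\sum_i\omega_ib_i^k=k!\,q_k$ for $0\le k\le4$. Let $\mathcal L(y)=\sum_k\binom4k(-y)^k/k!$ be the fourth Laguerre polynomial. Then $\sum_i\omega_i\mathcal L(b_iy)=q(y)$.

The rules in eq. 3 are $\phi_1(n)=24n\mathcal L(n^2)$ and $\phi_2(n)=24n\mathcal L(-n)$. Take $x_i=\sqrt{b_i}/r$ for $\phi_1$ and $x_i=b_i/r$ for $\phi_2$. In both cases $x_i\phi(x_iv)=24x_i^2v\mathcal L(b_iy)$. Give $x_i$ the mass $C\omega_i/(24x_i^2)$. ∎

**Proof of theorem 1.**

*Construction.* Index the synapses from 0. Synapses $0,\dots,N$ are the reference and the machine, and the others form the reservoir. Put $e_{\rm true}=e_{N-1}$ and $e_{\rm false}=e_N$. Let

$$H=Q^{10},\qquad\nu=Q^{-10},\qquad\varepsilon=Q^{-30},\qquad C=\nu/\varepsilon^4.$$

For $0\le j\le N$, choose a rational $r_j>0$ with $|r_j^2-w_j(1-1/H)|\le w_jH^{-3}$. Let $y_j$ be the variable associated with $J_j$ at scale $r_j$, and let $u_j=(y_j-1)/\varepsilon$. Prescribe the growth rates

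$$h_j=H+g_j(u_j),\qquad g_j(u)=P_j(u)+\nu u^4.$$

As a polynomial in $y_j$, $h_j/C$ has coefficients within $O(Q^{-20})$ of those of $(1-y_j)^4$. For reservoir synapses prescribe $h_i=(1-y_i)^4$ at scale 1, so that $0\le h_i\le1$.

Lemma 4 realizes each rate by a measure on the corresponding axis. Dividing by the total mass gives an axial distribution and only rescales time. Every number has polynomially many bits.

Use the time $s=2t/(\rho\varepsilon)$, with an origin chosen below. Let $p$ be the sum of $J_i^2$ over the reservoir, and put

$$\ell=L-H,\qquad M=\sum_{j=0}^Nr_j^2<1,\qquad X=\frac{1-M-p}{\rho\varepsilon}.$$

Eq. 2 and the norm constraint give

$$\begin{aligned}u_j'&=y_j(g_j-\ell),&\ell&=\sum_{j\le N}J_j^2g_j-\sum_{i>N}J_i^2(H-h_i),\\ X&=\sum_{j\le N}r_j^2\,\frac{y_j^\rho-1}{\rho\varepsilon},&X'&=\sum_{i>N}J_i^2(H+\ell-h_i).\end{aligned}\tag{11}$$

We also have $Hp=1+O(H^{-2})-\rho\varepsilon HX$.

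While all $|u_j|\le3Q$, both $g_j$ and $\ell$ are $O(Q^3)$. Consequently

$$u_j'=P_j(u_j)-\ell+O(Q^{-6}),\qquad X=\sum_{j=0}^Nw_ju_j+O(Q^{-9}),\qquad X'=1+O(Q^{-7}).$$

So eq. 5 holds on any such interval of length at most $2Q$ that starts with $X=s$.

*Initial weights.* We will prove convergence whenever $J(0)\in\Omega$ and

$$1/G\le|J_j(0)|\le1/(50N)\qquad(0\le j\le N). \tag{12}$$

The point in claim 3 satisfies eq. 12, since $K^{-1/2}=1/(100N^2)$. For a uniform point of the sphere, $\Pr(|J_j|>a)\le2e^{-Ka^2/2}$ [20], and the density of $J_j$ is at most $\sqrt K/2$. The absolute values have the same law on an orthant. So eq. 12 fails with probability at most $(N+1)(2e^{-2N^2}+4^{-N})\le2^{-N}$.

*Reaching the start of the computation.* Eq. 12 gives $G^{-2}\le y_j\le1/2$ and $X<-2G^{10}$. We claim that the bounds $G^{-2}\le y_j\le1$, for $0\le j\le N$, are preserved while $X\le-G^{10}/2$.

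For the lower bound, $y(1-y)^4<0.09$ on $[0,1]$ gives $L\le0.1C$. At $y_j=G^{-2}$ we have $h_j\ge0.9C$, so $y_j$ increases.

For the upper bound, eq. 11 shows that some $|u_i|\ge|X|$. That synapse has $J_i^2\ge G^{-5}/2$ and $g_i\ge X^2/2$, and all $g_j$ are nonnegative. Therefore

$$\ell\ge G^{-5}X^2/4-2-|X|>1.$$

Since $g_j(0)<1$, we get $u_j'<0$ at $u_j=0$. This proves the claim. It also gives $X'\ge Hp\ge1/2$.

Hence $X$ reaches $-2G^{10}$. Choose the origin of time so that $s=X$ at that moment. Until $s_0=-G^{10}$ we have $u_j\le0$ and $|u_j|\le\rho|X|/r_j^2\le8G^{11}$. So eq. 5 holds, and $1.01s\le z\le0$.

If $d_j\le-G^{10}$ during this interval, then $|u_j|=|z|+|d_j|\le4|d_j|$, and so $d_j'\ge d_j^2/2$. Thus $d_j\ge-G^{10}$ after one unit of time, and this bound persists to $s_0$. Also $d_j\le|z|$. The hypotheses of lemma 3 therefore hold.

Let $k$ be the correct output, and let $s_1$ be the first time at which $u_k=Q/2$. By lemma 3, $s_1$ is finite and $u_j<w_kQ$ on $[s_0,s_1]$ for $j\ne k$.

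*The output stays ahead.* We first bound $\ell$ from below. For a register $j$, let $u_j^*$ be the least solution of $g_j(u)=-3$. It lies in $(D_j,D_j+1)$. The other functions $g_j$ are nonnegative.

At $s_0$ we have $Hp\le2$ and $u_j\le u_j^*$ for all registers. While this holds, the registers have total squared weight at most $0.01$, so the negative terms of $\ell$ sum to more than $-3$. Then $p$ decreases, and $u_j'<0$ at $u_j^*$. These bounds therefore hold for all $s\ge s_0$.

We use two further facts.

- (a) If $0\le u_j\le w_kQ$, then $g_j\le2w_k^2Q^2$. By comparison, $g_k(Q/2)\ge Q^2/5$.
- (b) If $g_j$ is positive and is the largest of $g_0,\dots,g_N$, then $\ell<g_j$, because $p>0$. So $u_j$ strictly increases. If also $u_j<0$, then $g_j$ strictly decreases.

At $s_0$ all $g_j$ are $O(G^{20})$. By (b), the first synapse to reach the level $g_k(Q/2)$ cannot have $u_j<0$. By (a), it must be $k$, at time $s_1$. At that time, therefore,

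$$u_k\ge Q/2,\qquad u_j\le w_kQ\ \text{ and }\ g_j\le g_k\quad(j\ne k). \tag{13}$$

These inequalities are preserved for all later times. By (b), $u_k$ and $g_k$ increase. If $g_j=g_k$, then $u_j<0$ by (a), and $g_j$ decreases by (b). If $u_j=w_kQ$, then

$$\ell\ge J_k^2g_k-3\ge0.99\,w_kQ^2/5-3>2w_k^2Q^2\ge g_j,$$

so $u_j$ decreases.

*Convergence.* Since $J_k^2$ increases, it is constant on the invariant limit set of the trajectory. So $\ell=g_k$ at every limit point. By eqs. 11 and 13, such a point has $p=0$, and each $j\ne k$ with $j\le N$ has $y_j=0$ or $g_j=g_k$. In either case $y_j<1$.

Suppose $y_0>0$ there. Then $g_0(z)=g_k(u_k)$, which implies $u_k\le2|z|$. Thus $y_k-1\le2(1-y_0)$, and so $y_k^\rho-1\le8(1-y_0^\rho)$. This gives the contradiction

$$1=\sum_{j\le N}r_j^2y_j^\rho\le M+(8r_k^2-r_0^2)(1-y_0^\rho)<1.$$

Hence $y_0=0$. It follows that $J_k^2\ge0.99$, so $y_k\ge14$ and $h_k\ge13^4C$. But $h_j\le2C$ whenever $0\le y_j\le1$. So $g_j=g_k$ is impossible, and every weight other than $J_k$ vanishes. Since $J_k$ keeps its sign, the trajectory converges to $\operatorname{sign}(J_k(0))\,e_k$. This proves claims 2 and 3.

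For claim 1, let $k$ be either output. At the stated equilibria, the linearization of eq. 2 on the sphere has eigenvalues $h_j|_{J_j=0}-h_k\le2C-13^4C<0$. ∎

**Proof of corollary 1.3.** Start the construction in lemma 1 from the equation $0=0$ with $m$ universally quantified bits. Then $N=2m+3$ and $K=O(m^4)$. The machine visits all $2^m$ assignments of these bits, so a register wins at least $2^m-1$ times.

In every step of lemma 3, $z$ rises from below $-G^9$ to above $-2G$. When a register wins, $z$ then falls below $-G^{18}$. Since $J_0$ is a strictly monotone function of $z$, it reverses direction at least $2(2^m-1)\ge2^m$ times whenever eq. 12 holds. That event has probability at least $1-2^{-N}$. ∎
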